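# Attenuation laws of neuronal magnetic fields in two-material complex media: a classification at high contrast

Claude

*Autonomous unpublished manuscript*

## Abstract

In a uniform medium, the magnetic field of a neuron with a nonzero dipole moment decays as $1/r^2$, whatever the impedance. We ask which laws $r^{-a}$, and which dependences of $a$ on frequency, become possible in a heterogeneous medium. We work in the quasi-static approximation, in an unbounded medium made of two isotropic materials, so that frequency enters through the complex ratio $\rho$ of their admittances. The exponent $a(\rho)$, defined from root-mean-square fields and capped at 2, is the same for the magnetic field and the potential. For every geometry it is symmetric under conjugation, exceeds or equals its mean over circles, and is at least $\cos^2(\arg\rho/4)$. The last bound follows from a known estimate.

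Our main result is that, in the limit of high contrast, there is no other constraint. Every continuous function with these properties is approximated, uniformly on any compact set of rescaled ratios, by the exponent of a single frequency-independent geometry. In particular, a neuron with no net current can produce fields that decay more slowly than those of a monopole, over arbitrarily many decades of sufficiently low frequency. The media are mathematical constructions, and we give no bound on the contrast they require.

## 1 Introduction

The interpretation of a magnetic recording depends on how the field of each neuron decays with distance. The standard theory places current dipoles in a resistive conductor, and in a uniform medium it gives a $1/r^2$ law [1].

Bédard and Destexhe [2] extended the calculation of neuronal magnetic fields to media with complex electric properties. They asked how the nature of the medium affects the spatial and frequency profiles of the field. Their starting equations describe a linear, scalar and heterogeneous medium, which they then replace by a uniform mean medium. In their simulations the far field decays as $1/r^2$ for both resistive and diffusive (Warburg) media. This leaves open which attenuation laws the heterogeneous equations allow.

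A second motivation comes from two debates recalled in [2]. Measurements disagree on whether the extracellular medium is resistive [3, 4], and some recordings suggest monopolar sources [5], although the membrane currents of a neuron sum to zero. It is therefore useful to know whether a passive medium can imitate a monopolar decay, and at which frequencies.

We answer these questions for media made of two materials, in the limit of high contrast. Theorem 1 gives three constraints on the attenuation exponent as a function of the admittance ratio. Theorem 2, the main result, shows that every continuous function obeying them is realized to any accuracy.

The closest mathematical work concerns elliptic equations with complex coefficients. Our lower bound is a short consequence of an estimate of Dindoš and Pipher [6], based on the $p$-ellipticity condition of [7, 8]. Frehse [9] showed that anisotropic complex coefficients allow unbounded spiralling solutions in three dimensions; see also [10, 11]. These results treat one coefficient at a time. The difficulty here is to prescribe the exponent at all frequencies with one geometry. Analytic dependence on the admittance ratio is a classical tool for composites [12]. Our construction also uses ideas from passive circuits with gain above unity [13], polyphase networks [14], and the approximation of networks by high-contrast conductors [15].

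We first present the theory and then apply it to particular media. The construction is carried out in the appendices.

## 2 Theory

We proceed in three steps. We define the attenuation exponent, derive the constraints that it obeys, and then show that these constraints are the only ones.

### 2.1 Equations for $V$ and $B$

We work at a fixed frequency and neglect electromagnetic induction. A *neuron* is represented by its primary (axial) current density $j^p\in L^2(\mathbb R^3;\mathbb C^3)$, supported in the unit ball $D$. This current may come from any cable model. In a medium of admittance $\gamma(x)$, the potential $V$, total current $j$ and magnetic induction $B$ satisfy

$$
j=j^p-\gamma\nabla V,\qquad \nabla\cdot j=0,\qquad 
B(x)=\frac{\mu_0}{4\pi}\int\frac{j(y)\times(x-y)}{|x-y|^3}\,dy, \tag{1}
$$

with $V\in L^6$ and $\nabla V\in L^2$. Return currents are thus included.

Multiplying $\gamma$ by a constant rescales $V$ and leaves $B$ unchanged. A medium made of two materials is therefore described by

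$$
\gamma=\rho\ \text{ in }E,\qquad \gamma=1\ \text{ outside }E,\qquad \rho\in\Omega=\mathbb C\setminus(-\infty,0].
$$

The *geometry* $E$ is any measurable subset of $\mathbb R^3\setminus D$. It does not depend on frequency, whereas $\rho$ does. After multiplication by $e^{-i\arg\rho/2}$, both admittances have positive real part. We use this rotation in every coercivity argument. By the Lax–Milgram theorem, Eq. (1) has a unique solution, which is holomorphic in $\rho$.

### 2.2 The attenuation exponent

Let $\langle F\rangle_r$ denote the root mean square of $F$ over the shell $r<|x|<2r$. Define

$$
\mathcal N(r,\rho)=\sup_{\|j^p\|_2\le1}\langle B\rangle_r,\qquad 
a_E(\rho)=\min\Big\{2,\ \liminf_{r\to\infty}\frac{-\log \mathcal N(r,\rho)}{\log r}\Big\}. \tag{2}
$$

The dipolar law corresponds to $a_E=2$ and the monopolar law to $a_E=1$. Put

$$\mathcal E(r)^2=r^{-1}\int_{|x|>r}|\nabla V|^2 .$$

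The next lemma shows that replacing $\langle B\rangle_r$ by $\langle V\rangle_r$ or $\mathcal E(r)$ in Eq. (2) gives the same exponent.

**Lemma 1.** *For $r\ge1$,*

$$\mathcal E(2r)\le C\min\{\langle V\rangle_r,\langle B\rangle_r\},\qquad \langle V\rangle_r\le C\,\mathcal E(r).$$

*If $\|j^p\|_2\le1$ and $\mathcal E(r)\le Ar^{-a}$ for all $r\ge1$, with $A\ge1$ and $0<a<2$, then $\langle B\rangle_r\le C_aAr^{-a}$.*

*Proof.* Let $\varphi$ be a cutoff equal to 0 for $|x|<r$ and to 1 for $|x|>2r$, with $|\nabla\varphi|\le C/r$. Testing Eq. (1) with $\varphi^2\bar V$ gives the first inequality for $V$. Gradients are orthogonal to curls, so $\int\nabla V\cdot\nabla\times(\varphi^2\bar B)=0$. Since $\nabla\times B=\mu_0j$, this reads

$$\mu_0\int\varphi^2\bar\gamma|\nabla V|^2=2\int\varphi\,\nabla V\cdot(\nabla\varphi\times\bar B),$$

which gives the first inequality for $B$. The second inequality follows from the Sobolev inequality outside a ball.

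For the last claim, we have $\|j\|_{L^2(D)}\le C$ and $\langle j\rangle_t\le CAt^{-1-a}$ for $t\geq1$. Split the Biot–Savart integral into three regions.

- The region $|y|<r/2$ contributes at most $Cr^{-2}\int_{|y|<r/2}|j|\le CAr^{-a}$.
- The region $r/2<|y|<4r$ contributes at most $CAr^{-a}$ in root mean square, by Young's inequality.
- The remaining dyadic shells contribute at most $CA\sum_{i\ge2}(2^ir)^{-a}$. ∎

### 2.3 Three constraints on the exponent

Throughout, $\alpha(\Phi)=\cos^2(\Phi/4)$. This function is even and concave on $[-\pi,\pi]$, with $\alpha(0)=1$ and $\alpha(\pi)=1/2$.

**Theorem 1.** *For every geometry $E$ and every $\rho\in\Omega$:*

1. $\alpha(\arg\rho)\le a_E(\rho)\le2$;
2. $a_E(\bar\rho)=a_E(\rho)$;
3. *$a_E(\rho)$ is at least the mean of $a_E$ over the boundary of any closed disc in $\Omega$ centered at $\rho$.*

*Proof.* (1) Take $p\ge2$ with $1-1/p<\alpha(\arg\rho)$, that is, $1-2/p<\cos(\arg\rho/2)$. This is the $p$-ellipticity condition for the rotated admittance. By [6, Lemma 2.6], every solution of $\nabla\cdot\gamma\nabla u=0$ in $|x|<r$ then satisfies

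$$\|u\|_{L^{3p}(|x|<r/8)}\le Cr^{1/p-3/2}\|u\|_{L^2(|x|<r)}. \tag{3}$$

Let $r\ge16$, let $g$ be supported in $r<|x|<2r$ with $\|g\|_2=1$, and let $u$ be the finite-energy solution of $-\nabla\cdot\gamma\nabla u=g$. Then $\|u\|_6\le C\|g\|_{6/5}\le Cr$. Caccioppoli's inequality and Eq. (3) give $\|\nabla u\|_{L^2(D)}\le Cr^{1/p+1/2}$. By reciprocity, $\int gV=\int j^p\cdot\nabla u$. Hence $\langle V\rangle_r\le Cr^{1/p-1}\|j^p\|_2$, and Lemma 1 applies.

(2) Conjugate Eq. (1).

(3) The quantity $\mathcal N(r,\cdot)$ is the norm of a holomorphic family of operators. The functions $\max\{-2,\log\mathcal N(r,\cdot)/\log r\}$, for $r\ge2$, are therefore subharmonic. They are also locally uniformly bounded. Fatou's lemma gives the mean inequality for their upper limit, which is $-a_E$. ∎

### 2.4 There is no other constraint at high contrast

We call a function $a$ on $\Omega$ an *admissible law* if it is continuous and superharmonic, and

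$$a(\bar\rho)=a(\rho),\qquad \cos^2(\arg\rho/4)\le a(\rho)\le2 .$$

Since $a_E(1)=2$ for every $E$, a general law can only be realized away from $\rho=1$. We therefore consider ratios $\delta\rho$ with $\delta>0$ small.

**Theorem 2.** *Let $a$ be an admissible law, let $\mathcal K\subset\Omega$ be compact, and let $0<\varepsilon<1$. For every sufficiently small $\delta>0$ there is a geometry $E$, self-similar outside $D$, such that*

$$|a_E(\delta\rho)-a(\rho)|\le\varepsilon\qquad\text{for all }\rho\in\mathcal K .$$

*Moreover, whenever $a_E(\delta\rho)<2$, there is a nonconstant harmonic function $h\in H^1(D)$ such that every neuron with $\int j^p\cdot\nabla h\ne0$ satisfies*

$$\lim_{r\to\infty}\frac{\log\langle B\rangle_r}{\log r}=\lim_{r\to\infty}\frac{\log\langle V\rangle_r}{\log r}=-a_E(\delta\rho). \tag{4}$$

The exponent in these media is thus that of every neuron outside a hyperplane. Exhausting $\Omega$ by compact sets, and passing to the limit in Theorem 1, gives the classification.

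**Corollary.** *A continuous function on $\Omega$ is a locally uniform limit of functions $\rho\mapsto a_{E_i}(\delta_i\rho)$, with $\delta_i\downarrow0$, if and only if it is an admissible law.*

### 2.5 Proof of Theorem 2

Suppose that $\gamma(Rx)=\gamma(x)$ on $\mathbb R^3\setminus\{0\}$ for some period $R>1$. A *mode* with *multiplier* $\lambda\neq0$ is a nonzero $H^1_{\rm loc}$ solution of $\nabla\cdot\gamma\nabla u=0$ on this set such that $u(Rx)=\lambda u(x)$. It is *neutral* if its net current $Q$ through spheres around the origin is zero. Scaling gives $\lambda Q=Q/R$, so every mode with $\lambda\ne1/R$ is neutral.

**Lemma 2.** *Take such a medium made of two materials, and reset $\gamma=1$ in $D$. Let $\Lambda$ be the largest modulus of a multiplier of a neutral mode with $|\lambda|<R^{-1/2}$, or 0 if there is none. Then*

$$a_E=\min\{2,-\log\Lambda/\log R\},$$

*and the last assertion of Theorem 2 holds.*

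*Proof.* Let $X$ be the space of solutions in $|x|>1$ with $u\in L^6$, finite energy and zero net current, normed by $\|\nabla u\|_2$. The operator $Tu=u(R\,\cdot)$ is compact on $X$, by Caccioppoli's inequality and Rellich's theorem. Its nonzero eigenvalues are the multipliers in the statement, so its spectral radius is $\Lambda$. Since $\mathcal E(R^i)=\|T^iV\|$, Lemma 1 gives the lower bound on $a_E$.

If $\Lambda>0$, take a nonzero functional $\ell$ on $X$ with $\ell\circ T=\lambda\ell$ and $|\lambda|=\Lambda$. Then $\mathcal E(R^i)\ge c\,|\ell(V)|\Lambda^i$. As $r\mathcal E(r)^2$ is nonincreasing, a corresponding bound holds for all $r$.

The map $j^p\mapsto V|_{|x|>1}$ is onto $X$. Indeed, extend $u\in X$ into $D$, let $v$ be harmonic in $D$ with $\partial_nv$ equal to the exterior value of $\gamma\partial_nu$, and take $j^p=\nabla u-\nabla v$ in $D$. So $j^p\mapsto\ell(V)$ is a nonzero functional. It vanishes on fields orthogonal to all gradients, and on gradients of functions in $H^1_0(D)$. It therefore has the form $\int j^p\cdot\nabla h$ with $h$ harmonic and nonconstant. Lemma 1 completes the proof. ∎

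A *self-similar network* is a connected graph with a free shift symmetry and finitely many nodes and edges per period. Each edge has admittance $c$ or $c\rho$, with $c>0$, and the shift multiplies admittances by $R$. Modes, multipliers and neutrality are defined as above, using Kirchhoff's law.

We say that a medium or network has *property P* if, for every $\rho\in\mathcal K$:

- **(P1)** no neutral mode has $R^{-a(\rho)+\varepsilon}\le|\lambda|\le R^{-1/2}$;
- **(P2)** some mode has $\lambda\ne1/R$ and $R^{-a(\rho)-\varepsilon}<|\lambda|<R^{-1/2}$.

**Proposition 1.** *There is a self-similar network, with period $R\ge e^\pi$, that has property P.*

**Proposition 2.** *Given such a network, for every sufficiently large $M$ there is a self-similar medium with the same period and with property P. Its admittance takes only the values $M$ and $\rho/M$, on sets that do not depend on $\rho$.*

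Proposition 1 is proved in Appendices A and B, and Proposition 2 in Appendix C. Dividing the admittance by $M$, setting $\delta=M^{-2}$ and applying Lemma 2 proves Theorem 2. ∎

## 3 Application to particular media

### 3.1 Resistive, diffusive and capacitive media

Let the first material be resistive. Theorem 1 gives the following bounds.

| Second material | Ratio $\rho$ | Lower bound on $a_E$ |
|---|---|---|
| Resistive | positive | $1$ |
| Diffusive (Warburg) | $\propto\sqrt{i\omega}$ | $\cos^2(\pi/16)\approx0.962$ |
| Capacitive | $\propto i\omega$ | $\cos^2(\pi/8)\approx0.854$ |

Because $\alpha$ is concave, $\alpha(\arg\rho)$ is itself an admissible law. In the last two cases, a band with any prescribed ratio $\omega_2/\omega_1$ corresponds to a set $\delta\mathcal K$, where $\delta\to0$ as the band moves to low frequencies. By Theorem 2, one geometry then approaches the bound at every frequency of the band. The fields decay more slowly than $1/r$, although no net current leaves the neuron.

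The exponent need not be monotone in frequency. For any smooth real function $b$ with $|b|\le1/2$ and $b''\le1/10$, the law

$$a(\rho)=\tfrac32-\tfrac1{20}(\arg\rho)^2+b(\log|\rho|)$$

is admissible, because $\sin^2(\Phi/4)\ge\Phi^2/20$ on $[-\pi,\pi]$.

### 3.2 Coupling between frequencies

Superharmonicity limits how fast the law can change with frequency. Consider the capacitive case, in units where $\rho=i\omega$. Suppose that $a_E$ is continuous and equals 2 for all $\omega\ge\omega_0$.

In the upper half-plane, $a_E-1+\arg\rho/(2\pi)$ is nonnegative and superharmonic. It equals $5/4$ on the ray $i[\omega_0,\infty)$, whose harmonic measure seen from $i\omega$ is $(2/\pi)\arcsin(\omega/\omega_0)$. The minimum principle gives

$$a_E(i\omega)\ge\frac34+\frac5{2\pi}\arcsin\frac{\omega}{\omega_0},\qquad 0<\omega<\omega_0. \tag{5}$$

Such a medium cannot have $a_E\le1$ at any frequency above $\omega_0\sin(\pi/10)\approx0.31\,\omega_0$.

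## Discussion

We have classified the continuous high-contrast limits of the attenuation exponent in two-material media. The phase difference between the materials sets the slowest possible decay, and superharmonicity couples different frequencies. Apart from the symmetry under conjugation, nothing else restricts the law.

This mechanism differs from the one studied in [2], where the medium acts on $B$ mainly by changing the axial current. That effect leaves the exponent in Eq. (4) unchanged, as long as the current avoids the exceptional hyperplane. Here the exponent is changed by the return currents. By Lemma 1, they affect the decay of the magnetic field exactly as much as that of the potential.

The results have several limits. The exponent describes an unbounded medium and root-mean-square fields. Our geometries are organized around the neuron at all scales, and we do not suggest that cortex has this structure. The proof gives no useful bound on the period or on the contrast. Finally, the classification at a fixed contrast remains open.

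## Appendices

## A Synthesis of a prescribed transfer function

Write $\rho=e^s$, with $s=x+i\Phi$ in the strip $\Sigma=\{|\Phi|<\pi\}$, and regard $a$ as a function of $s$. We may assume that $\Sigma_0=\log\mathcal K$ is symmetric under conjugation. Put $\eta=\varepsilon/5$.

### A.1 From the law to holomorphic functions

The following argument is Demailly's approximation method [16].

**Lemma 3.** *There are $N>0$ and finitely many holomorphic functions $g_l$ on $\Sigma$ such that*

$$|g_l|\le e^{-x^2/2}e^{-N(\alpha(\Phi)+\eta)}\ \text{ on }\Sigma,\qquad 
e^{-N(a+4\eta)}\le\max_l|g_l|\le e^{-Na}\ \text{ on }\Sigma_0. \tag{A.1}$$

*Proof.* Choose $t<1$ so that $\tilde a(s)=a(ts)$ is within $\eta$ of $a$ on $\Sigma_0$. This function is superharmonic on the wider strip $\Sigma/t$, which $\tanh(ts/4)$ maps onto the unit disc.

We use the Ohsawa–Takegoshi theorem [17] in the following form. For every subharmonic $\phi$ on the disc and every point $\zeta_0$, there is a holomorphic $F$ with $|F(\zeta_0)|=e^{\phi(\zeta_0)}$ and $\int|F|^2e^{-2\phi}\le C$, where $C$ is absolute.

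Apply this to $\phi=-N\tilde a$ and a point $s_0\in\Sigma_0$. The mean inequality on discs of small radius $r_0$ gives

$$|F(s)|\le Ce^{|x|}\exp\Big(-N\inf_{|s'-s|<r_0}\tilde a(s')\Big)\quad\text{on }\Sigma,$$

with $C$ independent of $N$ and $s_0$. For small $r_0$, the infimum is at least $\alpha(\Phi)-\eta/2$ on $\Sigma$, and at least $\tilde a(s)-\eta/2$ on $\Sigma_0$. For large $N$, the function $g=Fe^{-s^2-2\eta N}$ then satisfies both upper bounds. It satisfies the lower bound strictly at $s_0$, hence nearby. Finitely many such neighborhoods cover $\Sigma_0$. ∎

### A.2 The spiral cable

Our building block models two families of helical fibers of opposite handedness, with admittances $c_+=c$ and $c_-=1$. Let $R=e^n$ and $k\in\mathbb R$. The cable is defined by the bilinear form

$$\mathfrak a(u,v)=\sum_\pm c_\pm\int_0^ne^t\,(u'\pm iku)(v'\mp ikv)\,dt. \tag{A.2}$$

After rotation, this form is coercive on $H_0^1(0,n)$. Its equation is

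$$\sum_\pm c_\pm(\partial_t\pm ik+1)(\partial_t\pm ik)u=0 .$$

The solutions are spanned by $e^{(-1/2-ikw\pm d)t}$, where

$$w=\frac{c-1}{c+1},\qquad d=\sqrt{\tfrac14+k^2(1-w^2)}.$$

We write $Z(c)=\frac12+ikw+d$ for the faster decay rate.

Suppose that $k$ is bounded and $|\arg c|\le\Phi_1<\pi$. Then $1-w^2=\operatorname{sech}^2(\frac12\log c)$ also has argument at most $\Phi_1$ in modulus. Hence $w$, $d$ and their derivatives in $c$ are bounded, and $\operatorname{Re}d$ is bounded below by a positive constant.

Label the ends $t=0$ and $t=n$ by 1 and 2. The admittance matrix $Y$ is defined by $\mathfrak a(u,v)=\sum v_iY_{ij}u_j$ for solutions $u$. A direct computation gives

$$
\begin{aligned}
Y_{11}&=(1+c)\big(d\coth nd+\tfrac12\big), & Y_{12}&=-(1+c)\frac{d\,e^{n/2+ikwn}}{\sinh nd},\\
Y_{22}&=R(1+c)\big(d\coth nd-\tfrac12\big), & Y_{21}&=-(1+c)\frac{d\,e^{n/2-ikwn}}{\sinh nd}.
\end{aligned}\tag{A.3}
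$$

**Lemma 4.** *Let $0<m<1/2$ and $0<k\le k_m=\sqrt{1/4-m^2}$. Put*

$$\Theta(y)=\arctan\frac{2my}{k_m^2+y^2},\qquad \Phi_*=\pi-2\Theta(k),\qquad 
\tau(m,k)=\frac{(k_m^2+k^2)^2+4m^2k^2}{4k(\frac14+m^2+k^2)}.$$

*On the sector $0\le\arg c\le\Phi_*$, including $0$ and $\infty$, the function $\operatorname{Re}Z$ attains its minimum only at $c=e^{i\Phi_*}$. At $s=i\Phi_*$, the function $z(s)=Z(e^s)$ satisfies*

$$z=\tfrac12+m,\qquad z'=i\tau(m,k),\qquad z''>0.$$

*Proof.* Let $P(\zeta)=\frac14-\zeta^2$. The roots of $cP(\zeta-ik)+P(\zeta+ik)=0$ are $\zeta=ikw\pm d$. Also, $P(m+iy)$ has argument $-\Theta(y)$. Hence $m+iy$ is a root for exactly one value of $c$. The argument of this value, taken in $(0,2\pi)$, is $\pi-G(y)$, where

$$G(y)=\int_{y-k}^{y+k}\Theta',\qquad \Theta'(y)=\frac{2m(k_m^2-y^2)}{(k_m^2+y^2)^2+4m^2y^2}.$$

The function $\Theta'$ is even, has negative derivative on $(0,k_m]$, and is negative beyond $k_m$. So $G$ has its unique maximum at $y=0$, and $G''(0)=2\Theta''(k)<0$.

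The value $y=0$ corresponds to $c=e^{i\Phi_*}$. There the two roots are real and of opposite signs, so $Z=\frac12+m$. On the rest of the sector, $\operatorname{Re}Z\ne\frac12+m$. That set is connected and $\operatorname{Re}Z=1$ at $0$ and $\infty$, which proves the first claim.

The local inverse $s(\zeta)=\log[-P(\zeta+ik)/P(\zeta-ik)]$ is purely imaginary for real $\zeta$. Differentiation gives $s'(m)=-i/\tau$. The relation $\operatorname{Im}s(m+iy)=\pi-G(y)$ gives $s''(m)=iG''(0)$. Therefore $z'=i\tau$ and $z''=-\tau^3G''(0)>0$. ∎

### A.3 Superposition of cables

A *twisted two-port* is a finite connected graph with two marked end nodes. Each edge has an admittance $y$, which is a positive multiple of $1$ or of $\rho$, and a twist $\vartheta$ of modulus one. An edge from node $i$ to node $j$ contributes $y(\vartheta u_j-u_i)(\vartheta^{-1}v_j-v_i)$ to the bilinear form. By coercivity, the end values determine the interior potentials. The matrix $Y$ is therefore defined as before, and $Y_{12}(s)=\overline{Y_{21}(\bar s)}$.

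**Lemma 5.** *Let $n$ be sufficiently large and $R=e^n$. Let $f$ be holomorphic on $\Sigma$, with $|f|\le e^{-x^2/2}R^{-\alpha(\Phi)-\eta}$. There is a twisted two-port, whose twists are roots of unity of odd order, such that on $\Sigma_0$*

$$|Y_{21}/R-f|\le R^{-4},\qquad Y_{11}=o(1),\qquad Y_{22}=o(R).$$

*The last two estimates hold as $n\to\infty$, uniformly in $f$.*

*Proof.* **Step 1: the kernel.** In the spiral cable take $c=c_n(s)=(e^{-s}+n^{-2})^{-1}$. This is the admittance of $\rho$ and $n^2$ in series. Its argument lies between $0$ and $\Phi$. On closed substrips of $\Sigma$ we have $|c_n|\le Cn^2$ and $|c_n'|\le Cn^4e^{-|x|}$. By Eq. (A.3), the function $H_k(s)=Y_{21}/R$ satisfies

$$H_k=-\frac{2(1+c_n)\,d\,e^{-nZ(c_n)}}{1-e^{-2nd}},\qquad 
|H_k'|\le n^Ce^{-|x|}e^{-n\operatorname{Re}Z(c_n)} \tag{A.4}$$

on such substrips, for bounded $k$. There we also have $|Y_{11}|+|Y_{22}|/R\le Cn^2$.

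**Step 2: its Fourier transform.** Let

$$\alpha^*(\tau)=\max_{|\Phi|\le\pi}\big(\alpha(\Phi)+\tau\Phi\big),\qquad \tau_1=\frac{5}{\pi-\max_{\Sigma_0}|\Phi|}.$$

We claim that for each $|\tau|\le\tau_1$ there is a value $k(\tau)$, in a bounded set, such that

$$I(\tau)=\int H_{k(\tau)}'(s)\,e^{in\tau s}\,ds\quad\text{satisfies}\quad |I(\tau)|\ge e^{-n(\alpha^*(\tau)+\eta/2)} \tag{A.5}$$

for large $n$, uniformly in $\tau$. The integral may be taken along any horizontal line in $\Sigma$. Since $H_{-k}(s)=\overline{H_k(\bar s)}$, it suffices to treat $\tau\ge0$.

For $\tau\le\eta/(2\pi)$, take $k=0$. Then $H_0=-(1+c_n)/(R-1)$, and the Fourier transform of the derivative of the logistic function gives

$$|I(\tau)|=\frac{n^2}{R-1}\,\frac{\pi n\tau}{\sinh\pi n\tau}\ge e^{-n(1+\eta/2)}.$$

This is enough, because $\alpha^*\ge1$.

For larger $\tau$, put $m_0=\eta/2$ and choose $(m,k)$ in Lemma 4 with $\tau(m,k)=\tau$, as follows.

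- If $\tau\le k_{m_0}/2$, take $k=k_m=2\tau$. Then $\cos(\Phi_*/2)=2m$, so $\frac12+m=\alpha(\Phi_*)$.
- Otherwise take $m=m_0$. A suitable $k$ exists because $\tau(m_0,k_{m_0})=k_{m_0}/2$ and $\tau(m_0,k)\to\infty$ as $k\to0$.

Since $\alpha^*(\tau)\ge\frac12+\pi\tau$, in both cases

$$\tfrac12+m+\tau\Phi_*\le\alpha^*(\tau)+\eta/2 .$$

The chosen pairs lie in a compact subset of the parameter range of Lemma 4, so the following estimates are uniform.

Integrate along $\operatorname{Im}s=\Phi_*$. Outside a small fixed neighborhood of $x=0$, the point $c_n(s)$ stays in the sector of Lemma 4 and away from $e^{i\Phi_*}$. By Eq. (A.4), this part is exponentially smaller than $e^{-n(1/2+m+\tau\Phi_*)}$. Inside the neighborhood, $c_n=e^s+O(n^{-2})$, and the integrand is

$$2n(1+e^s)\,d\,z'(s)\,e^{-n(z(s)-i\tau s)}\big(1+O(1/n)\big).$$

The function $z(s)-i\tau s$ is stationary at $i\Phi_*$ with positive second derivative, and the amplitude does not vanish there. Laplace's method gives $|I(\tau)|\asymp\sqrt n\,e^{-n(1/2+m+\tau\Phi_*)}$. This proves Eq. (A.5).

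**Step 3: exponentials.** We have the identity

$$I(\tau)e^{-in\tau s}=\int_{\mathbb R}H_{k(\tau)}'(s-\sigma)\,e^{-in\tau\sigma}\,d\sigma .$$

Truncate the integral to $|\sigma|\le n^2$ and integrate by parts. On $\Sigma_0$ this gives

$$I(\tau)e^{-in\tau s}=\int H_{k(\tau)}(s-\sigma)\,d\nu_\tau(\sigma)+O(e^{Cn-n^2}), \tag{A.6}$$

where $\nu_\tau$ is a compactly supported complex measure of total variation $O(n^3)$.

**Step 4: the function $f$.** By Fourier inversion, $f(s)=\int F(\tau)e^{-in\tau s}\,d\tau$. Shifting the line of integration in the formula for $F$ gives

$$|F(\tau)|\le Cn\,e^{-n(\alpha^*(\tau)+\eta)}.$$

Since $\alpha^*(\tau)\ge\pi|\tau|$, the range $|\tau|>\tau_1$ contributes $O(R^{-5})$ on $\Sigma_0$. Replace the rest by a fine Riemann sum, insert Eq. (A.6), and discretize each $\nu_\tau$. By Eq. (A.5), we obtain a finite sum with

$$\Big|f(s)-\sum_i\beta_iH_{k_i}(s-\sigma_i)\Big|\le\tfrac12R^{-4}\ \text{ on }\Sigma_0,\qquad \sum_i|\beta_i|\le n^CR^{-\eta/2}.$$

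Each term is produced by one cable. The shift $\sigma_i$ replaces $\rho$ by $e^{-\sigma_i}\rho$. The modulus $|\beta_i|$ multiplies all admittances of the cable, and the phase of $\beta_i$ is a twist at its output end. Connecting the cables in parallel adds their matrices $Y$. Step 1 then gives $|Y_{11}|+|Y_{22}|/R\le n^CR^{-\eta/2}$.

**Step 5: discretization.** Keep $n$ fixed and divide each cable into intervals of length $\Delta$. Replace the interval starting at $t$ by two edges, with admittances $c_\pm e^t/\Delta$ and twists $e^{\pm ik\Delta}$. The edge carrying $c_+$ is realized as two edges in series.

On piecewise linear functions, the resulting form differs from Eq. (A.2) by $O(\Delta)\|u\|_{H^1}\|v\|_{H^1}$. Coercivity on $H_0^1$ implies that the matrices $Y$ converge uniformly on $\Sigma_0$ as $\Delta\to0$. Finally, approximate the finitely many twists by roots of unity of odd order. ∎

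## B Construction of the network

We prove Proposition 1. Take a large integer $q$, and put $n=qN$ and $R=e^n$. Let $f_1,\dots,f_J$ be the functions $g_l^q$ and $-g_l^q$ from Lemma 3. The number $J$ does not depend on $q$. For each $f_l$, take the two-port of Lemma 5.

### B.1 Removing the twists

Choose an odd $N'\ge3$ such that all twists are $N'$-th roots of unity. Let $\Gamma=(\mathbb Z/N')^J$, with coordinate characters $\chi_1,\dots,\chi_J$. Replace each node by a copy of $\Gamma$, which we call a fiber.

In the $l$-th two-port, an edge with twist $\vartheta$ becomes a family of ordinary edges of the same admittance. These join each $g$ in the first fiber to $g+g_\vartheta$ in the second, where $\chi_l(g_\vartheta)=\vartheta$. Potentials proportional to $\chi_l$ on each fiber then see the matrix $Y$. Those proportional to $\bar\chi_l$ see its transpose.

An *$l$-filter* of admittance $y$ joins every node $g$ of one fiber to every node $g'$ of another, with admittance

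$$y\,\big(1+\operatorname{Re}\chi_l(g'-g)\big)/|\Gamma| .$$

For potentials $u_1\chi$ and $u_2\chi$, where $\chi$ is a character, the current leaving the first fiber is $y(u_1-\kappa u_2)\chi$. Here $\kappa=1$ if $\chi=1$, $\kappa=\frac12$ if $\chi\in\{\chi_l,\bar\chi_l\}$, and $\kappa=0$ otherwise.

One period of the network consists of $J$ parallel lines between two terminal fibers. Line $l$ is an $l$-filter of admittance $1$, followed by the $l$-th two-port, followed by an $l$-filter of admittance $R$. Successive periods share a terminal fiber, and their admittances differ by the factor $R$.

### B.2 The multipliers

Every mode splits into components along the characters of $\Gamma$. We consider neutral modes with $|\lambda|\le R^{-1/2}$.

Only the trivial character carries net current, and for it the network is a series of two-terminal elements. With zero current all terminal potentials are equal. Since $\lambda\ne1$, this component vanishes.

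For a nontrivial character, a line with $\kappa=0$ acts on the terminals as a shunt to ground, and its interior potentials vanish by coercivity. Hence only the characters $\chi_l$ and $\bar\chi_l$ contribute.

Take the character $\chi_l$. Let $U$ be the amplitude at the first terminal, and let $X$ and $\lambda W$ be the amplitudes at the two ends of the $l$-th two-port. Kirchhoff's law gives

$$4JU=X+W,\qquad (1+Y_{11})X+\lambda Y_{12}W=\frac U2,\qquad \frac{Y_{21}}{R\lambda}X+\Big(1+\frac{Y_{22}}R\Big)W=\frac U2 .$$

With $b=1/(8J)$, there is a nonzero solution exactly when

$$\lambda\,(1-b+Y_{11})\Big(1-b+\frac{Y_{22}}R\Big)=(b-\lambda Y_{12})\Big(b\lambda-\frac{Y_{21}}R\Big).$$

Since $|f_l|\le R^{-1/2-\eta}$, both $Y_{12}$ and $Y_{21}$ are $o(R^{1/2})$. By Rouché's theorem, this equation has exactly one root with $|\lambda|\le R^{-1/2}$, and

$$\lambda=-\frac{1+o(1)}{8J-2}\,\frac{Y_{21}}R=-\frac{1+o(1)}{8J-2}\,\big(f_l(s)+O(R^{-4})\big). \tag{B.1}$$

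This root is a multiplier whenever it is nonzero. For $\bar\chi_l$ the same formula holds with $\overline{f_l(\bar s)}$ in place of $f_l(s)$.

By Eq. (A.1) and the symmetry of $a$, all these roots have modulus at most $R^{-a}$ for large $q$. This proves (P1).

At each $s\in\Sigma_0$, some $l$ has $|f_l(s)|\ge R^{-a-4\eta}$. The lines for $f_l$ and $-f_l$ then give two multipliers of modulus greater than $R^{-a-5\eta}$, and their ratio is close to $-1$. At least one of them differs from $1/R$. This proves (P2). ∎

## C From the network to two materials

We prove Proposition 2 by two successive limits. Both use the following standard argument.

**Lemma 6.** *Let $L_i(z)$ and $L(z)$ be holomorphic families of Fredholm operators of index zero between Hilbert spaces, defined on a disc, with $L(z)$ invertible for some $z$. Assume the following along every subsequence. If $z_i\to z$, $v_i\rightharpoonup v$ and $L_i(z_i)v_i\to f$ strongly, then $L(z)v=f$; if in addition $v=0$, then $v_i\to0$ strongly. Then:*

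- *(a) if $z_i\to z$, unit null vectors of $L_i(z_i)$ have a subsequence converging weakly to a nonzero null vector of $L(z)$;*
- *(b) if $L(z_0)$ is singular, then for large $i$ the family $L_i$ is singular at points tending to $z_0$.*

*Proof.* Part (a) is immediate. For (b), the analytic Fredholm theorem gives arbitrarily small circles around $z_0$ on which $L$ is invertible. The hypothesis implies that $L_i^{-1}$ exists and is uniformly bounded on such a circle for large $i$.

Suppose that, along a subsequence, $L_i$ is invertible inside the circle. The maximum principle then bounds $L_i(z_0)^{-1}$. For any $f$, a weak limit of $L_i(z_0)^{-1}f$ solves $L(z_0)v=f$. So $L(z_0)$ is onto, hence invertible, which is a contradiction. ∎

### C.1 Balls and tubes

In the open shell $S=\{1<|x|<R\}$, choose finitely many disjoint closed balls that fill all but a small volume, to be fixed below. Take at least as many balls as there are nodes per period. Assign one ball to each node, and treat each extra ball as a leaf attached by one edge. Leaves do not change the multipliers.

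Join the balls by disjoint thin tubes, one for each edge, so that the arrangement is invariant under $x\mapsto Rx$. This is possible by general position in three dimensions. We may take the union of balls and tubes to be a Lipschitz domain, and we call its complement the background.

Give each tube the uniform admittance, of the form $t$ or $t\rho$ with $t>0$, for which its end-to-end admittance with insulated side wall equals that of its edge. Both end-to-end admittances scale by $R$, so this assignment is self-similar.

Let $\gamma_M$ equal $M$ in the balls and $\rho/M$ in the background. In each tube let it equal

$$\gamma_*=\gamma_{\rm out}\,\frac{3\gamma_{\rm in}-2\phi(\gamma_{\rm in}-\gamma_{\rm out})}{3\gamma_{\rm out}+\phi(\gamma_{\rm in}-\gamma_{\rm out})}. \tag{C.1}$$

This is the equivalent admittance of a coated sphere with core $\gamma_{\rm in}$, coating $\gamma_{\rm out}$ and coating volume fraction $\phi$ [18]. We choose the parameters as follows.

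- For a tube of type $t$, take $\gamma_{\rm in}=\rho/M$, $\gamma_{\rm out}=M$ and $\phi=3t/(2M)$.
- For a tube of type $t\rho$, take $\gamma_{\rm in}=M$, $\gamma_{\rm out}=\rho/M$ and $\phi=3/(tM)$.

Then $\gamma_*$ tends to $t$ or $t\rho$ as $M\to\infty$, uniformly on $\mathcal K$.

Let $\mathcal H$ be the space of $H^1_{\rm loc}$ functions with $v(Rx)=v(x)$, with the norm of $H^1(S)$. Choose a smooth positive radial function $\varpi$, constant on each ball, with $\varpi(Rx)=R\varpi(x)$. For $|z|<5$, define $L_\gamma(z):\mathcal H\to\mathcal H^*$ by

$$\langle L_\gamma(z)v,\psi\rangle=\int_S\gamma\,\nabla(\varpi^{-z}v)\cdot\nabla(\varpi^{z-1}\psi).$$

Its null vectors are exactly the $v$ for which $\varpi^{-z}v$ is a mode with multiplier $R^{-z}$. Since $R\ge e^\pi$, the disc $|z|<5$ covers all multipliers relevant to property P. Gårding's inequality shows that $L_\gamma(z)$ is Fredholm of index zero. Taking $\psi=\bar v$ shows that it is invertible at $z=1/2$.

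The net current of a mode $u$ is, up to sign, $\int\gamma\nabla u\cdot\nabla\varphi$. Here $\varphi$ is a radial cutoff that varies only in a thin shell containing no balls.

### C.2 The limit $M\to\infty$

Decompose $\mathcal H=\mathcal H_1\oplus\mathcal H_2\oplus\mathcal H_3$ orthogonally. The space $\mathcal H_3$ consists of the functions vanishing on balls and tubes. The space $\mathcal H_2\oplus\mathcal H_3$ consists of the functions that are constant on each ball. Rescale the three components of both $v$ and $\psi$ by $M^{-1/2}$, $1$ and $M^{1/2}$.

The integral over the balls involves only $\mathcal H_1$, and the integral over the tubes does not involve $\mathcal H_3$. The rescaled operator $L_{\gamma_M}(z)$ therefore converges in norm, uniformly in $z$ and $\rho$, to a block-diagonal operator. Its blocks are as follows.

1. On $\mathcal H_1$, the block is the Dirichlet form of the balls. It is coercive, by the Poincaré inequality and Sobolev extension.
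2. By Sobolev extension, $\mathcal H_2$ is isomorphic to the space of periodic $H^1$ functions on the union of balls and tubes that are constant on each ball. The block is the form of the tubes, which is Fredholm of index zero. Its null vectors give potentials that are harmonic in each tube, carry no current through the side walls, and obey Kirchhoff's law at each ball. These are the modes of the network. The block is invertible at $z=1/2$, since the network is connected.
3. On $\mathcal H_3$, the block is $\rho$ times the form of the background. Replacing $\varpi$ by $|x|$ does not affect its invertibility. With $\psi=\bar v$, the form is then $\int_S|x|^{-1}|\nabla v|^2+O(\|v\|_2\|v\|_{H^1})$. If $\mathcal V$ is the volume of the background in $S$, the Sobolev inequality gives $\|v\|_2\le C\mathcal V^{1/3}\|v\|_{H^1}$. These constants depend only on $R$. We choose the balls so that $\mathcal V$ is small enough to make this block invertible for all $|z|<5$.

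Norm convergence to a Fredholm family implies the hypothesis of Lemma 6. Net currents also pass to the limit, because the background contributes only $O(M^{-1/2})$ to them.

Suppose that property P failed along sequences $M_i\to\infty$ and $\rho_i\to\rho\in\mathcal K$. A failure of (P1) would, by Lemma 6(a), give a neutral mode of the network violating (P1). A failure of (P2) is excluded by Lemma 6(b). Hence $\gamma_M$ has property P for all large $M$.

### C.3 Filling the tubes

Fix such an $M$. Pack each tube with finitely many disjoint coated spheres of the kind specified in Section C.1, and fill the remainder with the material $M$. Do this self-similarly. Let $\gamma_i$ be a sequence of such media in which the largest radius and the unpacked volume tend to zero. These media take only the values $M$ and $\rho/M$, on sets independent of $\rho$.

We verify the hypothesis of Lemma 6 for $L_{\gamma_i}$ and $L_{\gamma_M}$, allowing $\rho_i\to\rho$. We use Tartar's method of oscillating test functions [19].

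Fix a vector $e$ and a tube. Let $w_i=e\cdot x$ outside the coated spheres. Inside each coated sphere, let $w_i$ solve the conduction equation with these boundary values. Equation (C.1) states that $\gamma_i\partial_nw_i=\gamma_*e\cdot n$ on the boundary of each coated sphere.

The field equal to $\gamma_i\nabla w_i$ in the spheres and to $\gamma_*e$ elsewhere is therefore divergence-free in the tube. It is bounded, has mean $\gamma_*e$ on each sphere, and differs from $\gamma_i\nabla w_i$ by a term tending to zero in $L^2$. Thus $\nabla w_i\rightharpoonup e$ and $\gamma_i\nabla w_i\rightharpoonup\gamma_*e$, while $\nabla\cdot\gamma_i\nabla w_i\to0$ in $H^{-1}$.

Now let $z_i\to z$, $v_i\rightharpoonup v$ and $L_{\gamma_i}(z_i)v_i\to f$. Put $u_i=\varpi^{-z_i}v_i$ and $u=\varpi^{-z}v$. Then $\nabla\cdot\gamma_i\nabla u_i$ converges in $H^{-1}_{\rm loc}$. Apply the div–curl lemma to both sides of

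$$(\gamma_i\nabla u_i)\cdot\nabla w_i=\nabla u_i\cdot(\gamma_i\nabla w_i).$$

This gives $\gamma_i\nabla u_i\rightharpoonup\gamma_M\nabla u$ in the tubes. The same convergence holds elsewhere, since there $\gamma_i\to\gamma_M$ uniformly. Hence $L_{\gamma_M}(z)v=f$, and net currents converge. If $v=0$, the uniform Gårding inequality and Rellich's theorem give $v_i\to0$ strongly.

The argument at the end of Section C.2 now shows that $\gamma_i$ has property P for large $i$. This proves Proposition 2. ∎
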